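\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{property}{Properties}

\begin{document}

\title{Delay and Throughput of Queues in Series with Correlated Servers --- the Marshall--Olkin Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effect of correlated service on queues in series has been studied for half a century, mostly for two stations or for perfectly correlated service times. In this paper, we consider $n$ exponential servers in series that are correlated through Marshall--Olkin shocks, a mechanism recently used by Thapa and Zhao for parallel servers. We first prove that more frequent joint completions never slow the line down, so independent servers are the worst case. For servers of unit rate, we then prove that pairwise correlations determine the mean delay and the throughput loss up to absolute constants, uniformly in $n$. Suppose that any two servers $k$ stations apart have correlation $r_k$, and let
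\[
 m=\Big(\sum_{k=1}^{n-1}(1-r_k)^{2/3}k^{-5/3}\Big)^{3/2}.
\]
With unlimited buffers and Poisson arrivals of any rate $\rho<1$, the mean sojourn time is of order $n+(1+nm)/(1-\rho)$. A saturated line with $b\ge3$ places per station and blocking before service loses a fraction of order $m/b$ of its capacity.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

A line of independent exponential servers with Poisson arrivals has a product-form stationary distribution. With $n$ servers of unit rate and load $\rho$, the mean sojourn time is $n/(1-\rho)$. Kleinrock \cite{Kl} pointed out that service times along a route are often dependent. Mitchell, Paulson and Beswick \cite{MPB} proposed to model dependence in a tandem queue by a multivariate exponential distribution. They doubted that a Markovian formulation could be found or analyzed, and they used simulation.

Thapa and Zhao \cite{TZ} obtained a Markov chain by letting two servers share Marshall--Olkin (MO) shocks, which may complete both services at once. Their servers work in parallel, so that the queue is one-dimensional and has a geometric tail. The original question, however, concerned servers in series. Common shocks are natural there too, for example when machines share a transfer mechanism or the stages of a pipeline share a timing signal.

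In series, the state is $n$-dimensional and the service mechanism has $2^n-1$ parameters. Three questions arise:
\begin{itemize}
\item Does dependence help or hurt?
\item Which of the parameters matter?
\item How large are the delay of a long line and the buffers that it needs?
\end{itemize}
We answer them without solving for the stationary distribution.

\subsection{Literature review}

Most earlier work concerns dependence among the service times of one customer. Boxma \cite{Bo} solved the two-station model with identical service times. Wolff \cite{Wo} studied light traffic, and Pinedo and Wolff \cite{PW} compared identical with independent service times. In that setting the sign of the effect depends on the load. Kelly \cite{Ke} studied how buffers must grow with $n$ when service times are identical.

For dependence among servers, the parallel model of \cite{TZ} was extended to any number of servers by Bu, Thapa and Zhao \cite{BTZ}. For two equal parallel servers, the computations in \cite{TZ} show a queue that grows with the dependence. Comparison arguments related to our first theorem were given by Baccelli and Liu \cite{BL} for event graphs, and by Li and Xu \cite{LX} for parallel queues with synchronized arrivals.

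For independent servers, Brownian limits of queues in series go back to Harrison \cite{Ha}, and to Glynn and Whitt \cite{GW}. Baryshnikov \cite{Ba} identified the Glynn--Whitt limit with the largest eigenvalue of a random matrix. Martin \cite{Ma} studied long lines with blocking through path representations.

Our exponents have their origin in random matching. When $1-r_k$ is proportional to $k$, the Gaussian problem of Section~\ref{s4} is a version of the up-right matching problem of Shor \cite{Sh} and Leighton and Shor \cite{LS}. Our upper bound uses Talagrand's ellipsoid method \cite{Ta}, and our lower bound uses multiscale perturbations of a path, as in \cite{Sh}. The smooth maximum in Section~\ref{s5} is a standard device; see Chatterjee \cite{Ch}.

\subsection{Main contributions in this paper}

Theorem~\ref{t1} shows that MO dependence helps in series, for arbitrary service rates, buffers and arrival times.

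The remaining results assume equal marginal service rates. They treat the mean delay under Poisson arrivals with unlimited buffers, and the throughput of a saturated line with buffers of a common size $b\ge3$. Theorem~\ref{t3} reduces both quantities to Brownian constants that depend only on pairwise correlations. The reduction is accurate up to absolute factors for all $n$, all loads and all such $b$, and it is asymptotically exact as $\rho\uparrow1$ or $b\to\infty$.

Theorem~\ref{t2} estimates these constants, which gives our main result, Theorem~\ref{t4}. When the correlation depends only on distance, it gives the formulas in the abstract. For other laws, it shows that the correlations of neighbouring servers determine the answer up to a logarithmic factor with exponent $3/2$. This factor cannot be improved.

\subsection{Organization of the paper}

Section~\ref{s2} collects known results. Section~\ref{s3} defines the model and proves monotonicity. Section~\ref{s4} estimates the Brownian constants, and Section~\ref{s5} relates them to the queue. Section~\ref{s6} gives the resulting formulas and examples, and Section~\ref{s7} concludes.

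Throughout, $n\ge2$, and $C$ denotes an absolute constant that may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

\section{Multivariate dependent service times}\label{s2}

\begin{definition}
For each nonempty $S\subseteq\{1,\dots,n\}$, let shocks of type $S$ occur according to a Poisson process of rate $\mu_S\ge0$, independently for different $S$. Such a shock hits the servers in $S$. The MO distribution \cite{MO} is the joint law of the first times at which the servers are hit.
\end{definition}

Let $U(A)=\sum_{S\supseteq A}\mu_S$ be the rate at which all servers in $A$ are hit together. We call the law \emph{balanced} if $U(\{i\})=1$ for every $i$, and we then put $d_{ij}=1-U(\{i,j\})$.

\begin{property}
For a balanced law, the following hold.
\begin{description}
\item[(1)] The correlation coefficient of the $i$th and $j$th times is $r_{ij}=(1-d_{ij})/(1+d_{ij})$. Hence $d_{ij}\le1-r_{ij}\le2d_{ij}$.
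\item[(2)] The numbers of hits on $i$ and on $j$ in a unit of time have covariance $1-d_{ij}$.
\item[(3)] Shocks that \emph{separate} $i$ and $j$, that is, hit exactly one of them, occur at rate $2d_{ij}$. Hence $d$ satisfies the triangle inequality.
\end{description}
\end{property}

We also need four results from the literature.

\begin{description}
\item[(R1)] \cite[Chapter 19]{LP}. Let $\Pi_s$ be a Poisson process with finite intensity measure $\nu_0+s\nu$, and let $F$ grow at most linearly in the number of points. Then
\[
\frac{d}{ds}E F(\Pi_s)=\int E[F(\Pi_s+\delta_z)-F(\Pi_s)]\,\nu(dz).
\]
\item[(R2)] Gaussian concentration. If $Z$ is the finite supremum of a separable centred Gaussian process with variances at most $\sigma^2$, then $P(Z-EZ>x)\le e^{-x^2/2\sigma^2}$ for $x>0$.
\item[(R3)] The majorizing measure theorem \cite[Chapter 2]{Ta}. Let $W$ be a separable centred Gaussian process on $\mathcal T$, and let $\Delta(\tau,\tau')^2=E(W(\tau)-W(\tau'))^2$. Then
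\[
E\sup W\asymp\inf\sup_{\tau}\sum_{k\ge0}2^{k/2}\Delta(\tau,\mathcal T_k).
\]
The infimum is over subsets of $\mathcal T$ with $|\mathcal T_0|=1$ and $|\mathcal T_k|\le2^{2^k}$.
\item[(R4)] The ellipsoid theorem \cite[Section 4.1]{Ta}. The set $\{x\in\ell^2:\sum i^2x_i^2\le1\}$ has partitions $\mathcal A_k$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that $\sum_k(2^k\operatorname{diam}A_k(x))^2\le C$ for every $x$. Here $A_k(x)$ is the cell containing $x$.
\end{description}

\section{The Marshall--Olkin line}\label{s3}

Customers visit the single-server stations $1,\dots,n$ in order, and are served first come, first served. Station 1 has unlimited room. Station $i\ge2$ holds at most $b_i$ customers, including the one in service, where $1\le b_i\le\infty$.

A server is \emph{active} if it has a customer and the next station, if any, is not full. This is blocking before service. A shock of type $S$ completes the services of all servers in $S$ that are active just before it. Thus the remaining service times of the active servers have an MO law, as in \cite{TZ}. The line starts empty, and arrivals are independent of the shocks.

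For balanced laws, we consider two versions.
\begin{description}
\item[Open line.] All $b_i$ are infinite, and arrivals are Poisson with rate $\rho\in(0,1)$. We write $L$ for the stationary mean number of customers, and $E[V]=L/\rho$ for the mean sojourn time.
\item[Saturated line.] All $b_i$ equal $b<\infty$, and station 1 is never short of customers. We write $\theta\le1$ for the long-run mean departure rate.
\end{description}
In both versions the queue lengths form a continuous-time Markov chain.

\subsection{Path representation}

Let $D_i(t)$ count the departures from station $i$ by time $t$. Let $D_0(t)$ count the arrivals, with $D_0=\infty$ in the saturated line. At a shock $(t,S)$,
\begin{equation}\label{rec}
D_i(t)=\min\{D_i(t-)+1_S(i),\ D_{i-1}(t-),\ D_{i+1}(t-)+b_{i+1}\},
\end{equation}
where the last term is absent for $i=n$. We regard arrivals as shocks that hit a station 0.

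A \emph{path} $\tau$ on $[0,T]$ consists of an initial station and a list of $J(\tau)$ jumps between neighbouring stations, at nondecreasing times. Several jumps may occur at the same time. Let $N(\tau)$ be the number of shocks $(t,S)$ with $\tau(t)\in S$. Charge $b_{i+1}$ for each jump from $i+1$ to $i$, forbid jumps from 1 to 0, and let $R(\tau)$ be the total charge.

\begin{lemma}\label{path}
With minima taken over the paths on $[0,T]$ that end at $n$,
\[
\min_\tau[N(\tau)+R(\tau)-J(\tau)]\le D_n(T)\le\min_\tau[N(\tau)+R(\tau)].
\]
In the saturated line, only paths in $\{1,\dots,n\}$ are used.
\end{lemma}

\begin{proof}
Along a path, $D_{\tau(t)}(t)$ increases by at most one at a shock that hits $\tau(t)$, and by at most the charge at a jump. This gives the upper bound. For the lower bound, trace the minimizing terms of \eqref{rec} backwards in time. Along the resulting path, $D_n(T)$ equals $R(\tau)$ plus the number of hits at times other than jump times.
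\end{proof}

For the saturated line, put $X(\tau)=T-N(\tau)$ and
\[
p(a)=\lim_{T\to\infty}T^{-1}E\sup_\tau[X(\tau)-aJ(\tau)],\qquad a>0.
\]
Here the endpoints are free, and the limit exists by subadditivity. Since $|R-bJ/2|\le nb$, Lemma~\ref{path} gives, for $b\ge3$,
\begin{equation}\label{sat}
p(b/2)\le1-\theta\le p(b/2-1).
\end{equation}

For the open line, reverse time. Let $\mathcal D$ be the set of paths that start at $n$, make $n$ downward jumps, and end on reaching 0, at a time $T(\tau)$. With $\varepsilon=1-\rho$, the variable $X(\tau)=D_0(T(\tau))-N(\tau)+\varepsilon T(\tau)$ is centred. We apply Lemma~\ref{path} to $D_0-D_n$ and let the horizon grow, using the stability proved in Corollary~\ref{jack} below. This gives
\begin{equation}\label{open}
0\le L-E\sup_{\tau\in\mathcal D}[X(\tau)-\varepsilon T(\tau)]\le n.
\end{equation}

\subsection{Monotonicity in the dependence}

\begin{theorem}\label{t1}
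Consider two lines with the same buffers and arrival times. Suppose that their MO laws, not necessarily balanced, satisfy $U'(A)\ge U(A)$ for all nonempty $A$. Then every event of the form
\[
\mathcal E=\{D_{i_1}(t_1)\ge k_1,\dots,D_{i_l}(t_l)\ge k_l\}
\]
satisfies $P'(\mathcal E)\ge P(\mathcal E)$. In particular, every customer's sojourn time is stochastically no larger in the primed line, and the saturated throughput is no smaller.
\end{theorem}

\begin{proof}
Fix the shocks, and insert one more shock $(t,S)$, allowing $S=\emptyset$. By iterating \eqref{rec}, each $D_{i_j}(t_j)$ is a minimum of finitely many terms. As a function of $S$, each term is a constant, or a constant plus a single indicator $1_S(i)$. Therefore either $\mathcal E$ fails for every $S$, or there is a set $A$ such that $\mathcal E$ holds exactly when $S\supseteq A$.

An empty shock changes nothing. So the insertion changes $1_{\mathcal E}$ by $1\{S\supseteq A\}$ if $A$ exists and is nonempty, and by zero otherwise. Now use the rates $(1-s)\mu_S+s\mu_S'$ on $[0,\max_j t_j]$. By (R1),
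\[
\frac{d}{ds}P_s(\mathcal E)=\int E_s\big[U'(A)-U(A);\ A\text{ exists and is nonempty}\big]\,dt\ge0.\qedhere
\]
\end{proof}

\begin{corollary}\label{jack}
With unlimited buffers and Poisson arrivals of rate $\lambda<\min_iU(\{i\})$, the line is stable. Its stationary mean sojourn time is at most $\sum_i1/(U(\{i\})-\lambda)$.
\end{corollary}

\begin{proof}
Independent servers with the same marginal rates have $U(A)=0$ for $|A|\ge2$. So the population at time $t$ is stochastically no larger than in the product-form line. In particular, the empty state is positive recurrent. Let $t\to\infty$ and use Little's law.
\end{proof}

\section{Brownian constants of the line}\label{s4}

In this section, $(B_1,\dots,B_n)$ is any Brownian motion with covariances $(1-d_{ij})t$, where $d_{ii}=0$, $0\le d_{ij}\le1$, and $d$ satisfies the triangle inequality. For a path on $[0,T]$, put $W(\tau)=\int_0^TdB_{\tau(t)}(t)$. Then
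\begin{equation}\label{dist}
\Delta(\tau,\tau')^2=2\int_0^Td_{\tau(t)\tau'(t)}\,dt.
\end{equation}
Let $B_0$ be an independent standard Brownian motion, and define
\begin{align*}
G&=E\sup\{W(\tau):\tau\text{ goes upwards from 1 to }n\text{ on }[0,1]\},\\
\kappa&=E\sup_{\tau\in\mathcal D}[W(\tau)+B_0(T(\tau))-T(\tau)],\\
\gamma&=\lim_{T\to\infty}T^{-1}E\sup_{\tau\text{ on }[0,T]}[W(\tau)-J(\tau)].
\end{align*}
By time reversal, downward paths give the same $G$. By scaling, if the Brownian terms are multiplied by $\sigma$, and $T(\tau)$ or $J(\tau)$ by $a$, then $\kappa$ and $\gamma$ are multiplied by $\sigma^2/a$.

Let $\bar d$ and $d^*$ be the average and the maximum of the $n-1$ numbers $d_{i,i+1}$.

\begin{lemma}\label{elem}
\begin{description}
\item[(1)] $\pi G^2\ge\max_{i,j}d_{ij}$ and $\pi G^2\ge(n-1)\bar d$.
\item[(2)] $\gamma\ge G^2/(4(n-1))$ and $\gamma\ge d^*/(4\pi)$.
\item[(3)] $\kappa\asymp1+G^2$. Moreover, $4\kappa/G^2\to1$ as $G\to\infty$, uniformly in $n$ and $d$.
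\end{description}
\end{lemma}

\begin{proof}
(1) We have $E\max(B_i(t),B_j(t))=\sqrt{d_{ij}t/\pi}$, which gives the first bound. For the second, split $[0,1]$ into slots with lengths proportional to $d_{i,i+1}$. Spend slot $i$ at the better of stations $i$ and $i+1$.

(2) Use the best upward and the best downward path alternately, in periods of length $T$. This gives $\gamma\ge(G\sqrt T-n+1)/T$, and we optimize over $T$. For the second bound, apply the first to two neighbouring stations.

(3) Fixing $T(\tau)=G^2/4$ gives $\kappa\ge G^2/4$. Spending all the time at one station gives $\kappa\ge1$.

Let $Z_T$ be the supremum of $W(\tau)+B_0(T(\tau))$ over $T(\tau)\le T$. Prolonging each path at station 1 until time $T$ shows that $EZ_T\le(G+2)\sqrt T$. Take $0<\eta\le1/4$ and $T_k=(1+\eta)^k$, $k\ge0$. Then
\[
\kappa\le1+E\sup_k[Z_{T_k}-(1-\eta)T_k]
\le1+\frac{(G+2)^2}{4(1-2\eta)}+\sum_kE(Z_{T_k}-EZ_{T_k}-\eta T_k)^+.
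\]
By (R2) with $\sigma^2=2T_k$, the last sum is bounded in terms of $\eta$ alone.
\end{proof}

For $1\le k<n$, put $g_-(k)=\min_id_{i,i+k}$ and $g_+(k)=\max_id_{i,i+k}$. Define
\begin{equation}\label{mdef}
m_\pm=\Big(\sum_{k=1}^{n-1}g_\pm(k)^{2/3}k^{-5/3}\Big)^{3/2},\qquad
\Lambda(x)=x\log^{3/2}(e/x),\quad\Lambda(0)=0.
\end{equation}

\begin{theorem}\label{t2}
Under the assumptions of this section,
\[
m_-\lesssim G^2/n\lesssim\gamma\lesssim m_+,\qquad
\bar d\lesssim G^2/n\lesssim\Lambda(\bar d),\qquad
d^*\lesssim\gamma\lesssim\Lambda(d^*).
\]
\end{theorem}

\begin{proof}
We may assume that $\bar d>0$, since otherwise all these quantities vanish. The proof has four steps. We rewrite $m_\pm$ as dyadic sums, prove a chaining bound, deduce the upper bounds, and finally prove the lower bound.

\medskip\noindent\textbf{Step 1: Dyadic sums.}
For a bounded nondecreasing function $g\ge0$ on the positive integers, put
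\[
\alpha_j=\big(2^{-j}g(2^j)\big)^{1/2},\qquad\Sigma(g)=\sum_{j\ge0}\alpha_j^{4/3}.
\]
Let $\hat g_\pm(k)=\max\{g_\pm(l):l\le k,\ l<n\}$. Grouping the terms of \eqref{mdef} dyadically gives $m_-\lesssim\Sigma(\hat g_-)^{3/2}$.

By the triangle inequality, $g_+$ is subadditive, with $g_+(0)=0$, and so is $\hat g_+$. Average the inequality $g_+(l)^{2/3}\le g_+(i)^{2/3}+g_+(l-i)^{2/3}$ over $0\le i\le l$. Taking the maximum over $l\le2^j$ gives
\[
\hat g_+(2^j)^{2/3}\le4\sum_{q=0}^j2^{-q}\sum_{i\le2^q,\ i<n}g_+(i)^{2/3}.
\]
We multiply by $2^{-2j/3}$ and sum over $j$ to obtain $\Sigma(\hat g_+)^{3/2}\lesssim m_+$.

\medskip\noindent\textbf{Step 2: A chaining bound.}
Let $x_1<\dots<x_n$ be integers. Let $g$ be as in Step~1 and subadditive, with $d_{ij}\le g(|x_i-x_j|)$ for $i\ne j$. Let $\mathcal T$ consist of the paths on $[0,1]$, from a given station, for which $x_\tau$ makes at most $K$ unit steps. We claim that
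\begin{equation}\label{chain}
E\sup_{\mathcal T}W\lesssim\sqrt K\,\Sigma(g)^{3/4}.
\end{equation}
Subadditivity gives $g(l)\le lg(1)$ and $g(l)\le(1+2^{-j}l)g(2^j)$. So, with $h=\int_0^1|x_\tau-x_{\tau'}|\,dt$,
\begin{equation}\label{two}
\Delta(\tau,\tau')^2\le2g(1)h,\qquad\text{and}\qquad\Delta(\tau,\tau')^2\le4g(2^j)\ \text{ if }h\le2^j.
\end{equation}
We now construct sets $\mathcal T_k$ for (R3).

For large $k$, classify the paths by the signs of their unit steps, and by the cells of a grid of mesh $2^{-q}/K$ in which these steps occur. There are at most $e^{CK(q+1)}$ classes, and $h\le2^{-q}$ within a class. Hence, for an absolute $C_0$ and $2^k\ge C_0K$, we can form $\mathcal T_k$ by taking one path from each class, with $q\ge2^k/(C_0K)-1$. By \eqref{two}, these $k$ contribute at most $C\sqrt{Kg(1)}$ to the sum in (R3).

For $2^k<C_0K$, write $x_\tau$ as its initial value plus $K(y^+-y^-)$, where $Ky^+$ and $Ky^-$ count the upward and downward unit steps. Complete the graph of $y^\pm$ to a monotone curve from $(0,0)$ to $(1,1)$. This curve has the form $(u-\psi^\pm(u),u+\psi^\pm(u))$, $0\le u\le1$, where $\psi^\pm$ is 1-Lipschitz and vanishes at both ends. The area between two such curves is twice the $L^1$ distance between their functions $\psi$.

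By Parseval's identity, the interleaved sine coefficients of $\psi^+$ and $\psi^-$ lie in a fixed multiple of the ellipsoid in (R4). We form $\mathcal T_k$ by taking one path from each occupied cell of $\mathcal A_k$. Each $\tau$ is then within $h\le K2^{-k}\delta_k$ of $\mathcal T_k$, where the numbers $\delta_k=\delta_k(\tau)$ satisfy $\sum_k\delta_k^2\le C$.

Let $j(k)$ be the least $j\ge0$ with $K2^{-k}\delta_k\le2^j$. By \eqref{two}, the $k$th term in (R3) is at most $2\cdot2^{(k+j(k))/2}\alpha_{j(k)}$. The terms with $j(k)=0$ add up to at most $C\sqrt{Kg(1)}$. For $j\ge1$, let $k_j$ be the largest $k$ with $j(k)=j$, if there is one. The terms with $j(k)=j$ add up to at most
\[
C2^{(k_j+j)/2}\alpha_j\lesssim\sqrt{K\delta_{k_j}}\,\alpha_j.
\]
The $k_j$ are distinct, so H\"older's inequality gives $\sum_j\delta_{k_j}^{1/2}\alpha_j\lesssim\Sigma(g)^{3/4}$. Since $\sqrt{g(1)}=\alpha_0\le\Sigma(g)^{3/4}$, this proves \eqref{chain}.

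\medskip\noindent\textbf{Step 3: Upper bounds.}
Take $x_i=i$ and $g=\hat g_+$. Let $Z_{i,K}$ be the supremum of $W$ over the paths on $[0,T]$ that start at $i$ and have at most $K$ jumps. By \eqref{chain} and scaling, $EZ_{i,K}\le C\sqrt{m_+KT}$. With $K$ ranging over $1,2,4,\dots$,
\[
\sup_\tau[W-J]\le1+\sup_K\big[C\sqrt{m_+KT}-K/4\big]+\sum_{i,K}(Z_{i,K}-EZ_{i,K}-K/4)^+.
\]
The middle term is at most $Cm_+T$. By (R2), the last sum has mean $O(n\sqrt T\log T)$. Hence $\gamma\lesssim m_+$. Also $g_+(k)\le\min(kd^*,1)$, so that $m_+\lesssim\Lambda(d^*)$.

Next take $x_{i+1}-x_i=1+\lfloor d_{i,i+1}/\bar d\rfloor$ and $g(k)=\min(k\bar d,1)$. The triangle inequality gives $d_{ij}\le g(|x_i-x_j|)$. Moreover, $x_n-x_1\le2n$ and $\Sigma(g)^{3/2}\lesssim\Lambda(\bar d)$. So \eqref{chain} gives $G^2\lesssim n\Lambda(\bar d)$.

\medskip\noindent\textbf{Step 4: The lower bound.}
In view of Lemma~\ref{elem}, it remains to show that $G\gtrsim\sqrt n\,\Sigma^{3/4}$, where $g=\hat g_-$ and $\Sigma=\Sigma(g)>0$. We construct one random upward path that is hard to approximate at every scale. Put
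\[
\delta_j=\frac1{14\sqrt\Sigma}\max_{l\ge0}2^{-|j-l|/2}\alpha_l^{2/3}.
\]
Then
\begin{equation}\label{delta}
\sum_j\delta_j^2\le\frac1{64},\qquad\delta_{j+2}\le2\delta_j,\qquad\sum_j\delta_j^{1/2}\alpha_j\gtrsim\Sigma^{3/4}.
\end{equation}
We keep only the even $j$ or only the odd $j$, whichever carry at least half of the last sum. Let $N_j$ be the integer power of two in $(n\delta_j2^{-j}/8,\ n\delta_j2^{-j}/4]$. By \eqref{delta}, the retained $N_j$ are strictly decreasing, and it suffices to prove
\begin{equation}\label{goal}
\sum_j\sqrt{N_jg(2^j)}\lesssim G.
\end{equation}
The terms with $N_j<256$ add up to at most $C\max_{i,l}\sqrt{d_{il}}\lesssim G$. We call the remaining indices \emph{levels}.

At level $j$, divide $[0,1]$ into $N_j$ equal cells. Give each cell $I$ an independent variable $\xi_I$, uniform on $[-1,1]$, and the tent function $\phi_I(t)=\operatorname{dist}(t,\mathbb R\setminus I)$. Put
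\[
\tilde x(t)=n\Big(t+\sum_j\delta_j\sum_{I\text{ of level }j}\xi_I\phi_I(t)\Big).
\]
This function need not increase, so we modify it. Add the tents from the coarsest level to the finest. The sum of the tents already added has constant slope on each new cell $I$. If this slope exceeds $1/2$ in absolute value, omit the tent of $I$ and all finer tents inside $I$. The resulting function $x$ increases from 0 to $n$, so $\tau=\lceil x\rceil$ defines an upward path. By Kolmogorov's inequality, for almost every $t$,
\begin{equation}\label{stop}
P(x(t)\ne\tilde x(t))\le4\sum_j\delta_j^2\le1/16.
\end{equation}

Fix a level $j$ and a deterministic path $\sigma$. Choose $l\le2^j$ with $g_-(l)=g(2^j)$, and let
\[
E_t=\{z\in(0,n]:d_{\lceil z\rceil\sigma(t)}<g(2^j)/2\}.
\]
By the triangle inequality, $E_t$ and $E_t+l$ are disjoint. So $E_t$ fills at most $3/4$ of any interval of length at least $2l$. Let $t$ lie in the middle half of a level-$j$ cell $I$. Given all variables except $\xi_I$, the value $\tilde x(t)$ is uniform on an interval of length at least $n\delta_j/(2N_j)\ge2l$. Hence, if $\mathcal F$ is generated by the coarser levels,
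\[
P(x(t)\notin E_t\mid\mathcal F)\ge1/4-P(x(t)\ne\tilde x(t)\mid\mathcal F).
\]
By \eqref{stop}, there is an event $\Omega_j\in\mathcal F$ of probability at least $1/2$ on which the last probability, averaged over the middle halves, is at most $1/8$. This event does not depend on $\sigma$.

Let $Y_I$ be the fraction of the middle half of $I$ on which $x(t)\notin E_t$. Given $\mathcal F$, the $Y_I$ are independent. On $\Omega_j$, their average has conditional mean at least $1/8$. By Hoeffding's inequality, this average is at least $1/16$, except with conditional probability $e^{-N_j/128}$. When it is, \eqref{dist} gives $\Delta(\tau,\sigma)^2\ge g(2^j)/32$.

Now take any sets $\mathcal T_k$ of upward paths as in (R3), and define $k$ by $2^k=N_j/256$. Since $2^{2^k}e^{-N_j/128}\le1/2$, a union bound shows that $\Delta(\tau,\mathcal T_k)^2\ge g(2^j)/32$ with probability at least $1/4$. Different levels give different $k$. Therefore
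\[
E\sum_k2^{k/2}\Delta(\tau,\mathcal T_k)\gtrsim\sum_{\text{levels }j}\sqrt{N_jg(2^j)},
\]
and (R3) gives \eqref{goal}.
\end{proof}

\section{Stationary performance of the line}\label{s5}

We return to a balanced MO law, and form $\kappa$ and $\gamma$ from its numbers $d_{ij}$.

\begin{theorem}\label{t3}
For every $n\ge2$ and every balanced MO law, the following hold.
\begin{description}
\item[(1)] For the open line, with $0<\rho<1$ and $y=\kappa/(n(1-\rho))$,
\[
E[V]\asymp n+\frac{\kappa}{1-\rho},\qquad
\Big|L-\frac{\kappa}{1-\rho}\Big|\lesssim n\Big(1+\sqrt{y\log(2+y)}\Big).
\]
\item[(2)] For the saturated line, with $b\ge3$,
\[
1-\theta\asymp\frac\gamma b,\qquad
\Big|1-\theta-\frac{2\gamma}b\Big|\lesssim\frac\gamma b\sqrt{\frac{\log b}b}.
\]
\end{description}
\end{theorem}

Thus the relative error tends to zero as $y\to\infty$ or $b\to\infty$, uniformly in the length of the line and in the law.

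\subsection{Comparison of shocks with Brownian noise}

We treat the paths in \eqref{sat} and in \eqref{open} together. Let $Y$ be the centred Gaussian process with the same covariance as $X$. Thus $Y=W$ in the saturated case, and $Y=W+\sqrt\rho\,B_0(T(\tau))$ in the open case.

Let $v(\tau)$ be the sum, over the jumps of $\tau$, of the rate of shocks that separate the two ends of the jump. Given a mesh $\ell$, let $\hat\tau$ be obtained by rounding all jump times down to multiples of $\ell$. We call $\hat\tau$ a \emph{grid path}.

\begin{lemma}\label{comp}
Let $\beta>0$, and suppose that $e^\beta\ell v(\tau)\le J(\tau)$ for all $\tau$. Let $c\ge0$ and $H$ be deterministic functions with $c(\hat\tau)\le c(\tau)$ and $H(\tau)=H(\hat\tau)\ge J(\tau)$. Suppose that $\sum e^{-H}\le1$, the sum being over grid paths. Then
\begin{align}
E\sup[X-c-4H/\beta]&\le E\sup[e^{\beta/2}Y-c],\label{up}\\
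E\sup[e^{-\beta/2}Y-c-CH/\beta]&\le E\sup[X-c]\qquad\text{if }\beta\le1.\label{lo}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: Grid paths.}
For a finite family of grid paths, put $F(z)=\beta^{-1}\log\sum_\tau e^{\beta z_\tau-H(\tau)}$. Then $\max(z-H/\beta)\le F(z)\le\max z$. The second derivative of $F$ in a direction $f$ is $\beta\operatorname{Var}_z(f)$, where the variance uses weights proportional to $e^{\beta z_\tau-H(\tau)}$.

An extra shock changes $X$ by a vector $f$ whose coordinates differ by at most one. Between $z$ and $z+f$, the normalized weights change by factors in $[e^{-\beta},e^\beta]$. The same is then true of the variance. So Taylor's formula gives
\begin{equation}\label{tay}
e^{-\beta}\tfrac\beta2\operatorname{Var}_z(f)\le F(z+f)-F(z)-\nabla F(z)\cdot f\le e^{\beta}\tfrac\beta2\operatorname{Var}_z(f).
\end{equation}

Let $\nu$ be the intensity measure of the shocks. Let $X^s$ be the centred process built from intensity $s\nu$, and put $z=X^s+\sigma\sqrt{1-s}\,Y-c$, with $Y$ independent of $X^s$. By (R1) and Gaussian integration by parts,
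\[
\frac d{ds}EF(z)=E\int\Big[F(z+f)-F(z)-\nabla F(z)\cdot f-\sigma^2\tfrac\beta2\operatorname{Var}_z(f)\Big]d\nu.
\]
By \eqref{tay}, this is nonpositive for $\sigma^2=e^\beta$ and nonnegative for $\sigma^2=e^{-\beta}$. We integrate over $s\in[0,1]$ and let the finite family grow. With suprema over grid paths, this gives
\begin{equation}\label{grid}
\begin{aligned}
E\sup[X-c-H/\beta]&\le E\sup[e^{\beta/2}Y-c],\\
E\sup[e^{-\beta/2}Y-c-H/\beta]&\le E\sup[X-c].
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 2: Rounding $X$.}
Let $M(\hat\tau)$ count the shocks that occur in a grid cell and separate the ends of some jump assigned to that cell. Only these shocks can be counted differently by $\tau$ and $\hat\tau$. The variable $M(\hat\tau)$ is Poisson, with mean at most $\ell v\le e^{-\beta}H$. Hence
\[
X(\tau)-X(\hat\tau)\le M+EM\le M+H/\beta,\qquad Ee^{\beta M}\le e^H.
\]
By Jensen's inequality, $E\sup[\beta M-2H]\le\log\sum e^{-H}\le0$. So $E\sup[X(\tau)-X(\hat\tau)-3H/\beta]\le0$. Together with \eqref{grid}, this proves \eqref{up}.

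\medskip\noindent\textbf{Step 3: Rounding $Y$.}
Let $\tau_q$ be the path rounded down to mesh $2^{-q}\ell$. Then $\tau_0=\hat\tau$ and $Y(\tau_q)\to Y(\tau)$. By the triangle inequality for separation rates, $Y(\tau_q)-Y(\tau_{q-1})$ has variance at most $2^{-q}\ell v\le2^{-q}J$. Each $\hat\tau$ corresponds to at most $2^{qJ}$ paths $\tau_q$, and $\tau_q$ determines $\tau_{q-1}$. Jensen's inequality now gives
\[
E\sup\big[2^{q/2}\big(Y(\tau_q)-Y(\tau_{q-1})\big)-(q+2)H\big]\le0.
\]
We multiply by $2^{-q/2}$ and sum over $q\ge1$ to obtain $E\sup[Y(\tau)-Y(\hat\tau)-CH]\le0$. Together with \eqref{grid}, this proves \eqref{lo}.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

\paragraph{Open line.}
Put $D=1+(n-1)\bar d$. By Lemma~\ref{elem} and Theorem~\ref{t2}, $D\lesssim\kappa\lesssim n$. Every path has $J=n$ and $v\le2D$. For $\beta\le1/2$ and $u\ge2$, take
\[
\ell=e^{-\beta}n/(2D),\qquad H(\tau)=un+2e^{-u}T(\hat\tau)/\ell.
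\]
A grid path is specified by its $n$ sojourn times, so $\sum e^{-H}=e^{-un}(1-e^{-2e^{-u}})^{-n}\le1$.

Since $D/n\lesssim y\varepsilon$, we have $H-un\lesssim e^{-u}y\varepsilon T(\tau)$. Choose $u=\log(C_1(2+y)/\beta^2)$, with $C_1$ a large absolute constant. Then both penalty terms in Lemma~\ref{comp} are at most $Cun/\beta+\beta\varepsilon T(\tau)$.

Adding independent centred noise increases an expected supremum. Therefore $\rho\kappa\le E\sup[Y-T]\le\kappa$. We apply \eqref{up} with $c=(1-\beta)\varepsilon T$, and \eqref{lo} with $c=\varepsilon T$. By scaling and \eqref{open},
\[
\frac{e^{-\beta}\rho\kappa}{(1+\beta)\varepsilon}-\frac{Cun}\beta\le L\le\frac{e^\beta\kappa}{(1-\beta)\varepsilon}+\frac{Cun}\beta.
\]
Here $\kappa/\varepsilon=ny$ and $\kappa\lesssim n$. The choice $\beta=\min\{1/2,\sqrt{\log(2+y)/y}\}$ gives the stated error bound.

Each server is busy with probability $\rho$, so $L\ge n\rho$. For $\rho\ge1/2$, this and the error bound give $L\asymp n(1+y)$. For $\rho<1/2$, Corollary~\ref{jack} gives $n\le E[V]\le2n$, while $y\lesssim1$. This proves (1).

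\paragraph{Saturated line.}
If $d^*=0$, then $X(\tau)$ does not depend on $\tau$, and $1-\theta=\gamma=0$. Otherwise $v\le2d^*J$. For $u\ge2$, take
\[
\ell=e^{-\beta}/(2d^*),\qquad H(\tau)=uJ(\tau)+\log n+4e^{-u}(T/\ell+1).
\]
The sum of $e^{-uJ}$ over grid paths is at most $n(1-2e^{-u})^{-T/\ell-1}$, so $\sum e^{-H}\le1$. We apply Lemma~\ref{comp} with $c$ a multiple of $J$, divide by $T$, and let $T\to\infty$. Since $d^*\lesssim\gamma$, we obtain
\begin{align*}
p(a)&\le\frac{e^\beta\gamma}{a-4u/\beta}+\frac{Ce^{\beta-u}\gamma}\beta&&\text{if }a>4u/\beta,\\
p(a)&\ge\frac{e^{-\beta}\gamma}{a+Cu/\beta}-\frac{Ce^{-u}\gamma}\beta&&\text{if }\beta\le1.
\end{align*}
Take $u=2\log b$ and $\beta=\sqrt{(\log b)/b}$. By \eqref{sat}, both claims of (2) follow for $b\ge b_0$, where $b_0$ is an absolute constant.

For $3\le b<b_0$, the function $p$ is nonincreasing, so $p(b_0/2)\le1-\theta\le p(1/2)$. We have just shown that $p(b_0/2)\gtrsim\gamma$. The choice $u=2$, $\beta=32$ gives $p(1/2)\lesssim\gamma$. This completes the proof.\qed

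\section{Impact of server dependence on performance}\label{s6}

Lemma~\ref{elem}(3) and Theorems~\ref{t2} and \ref{t3} together give the main result.

\begin{theorem}\label{t4}
Let the MO law be balanced, and let $n\ge2$, $0<\rho<1$ and $b\ge3$.
\begin{description}
\item[(1)] Suppose that $r_{ij}=r_{|i-j|}$, and put $m=\big(\sum_{k=1}^{n-1}(1-r_k)^{2/3}k^{-5/3}\big)^{3/2}$. Then the open and the saturated line satisfy, respectively,
\begin{equation}\label{main}
E[V]\asymp n+\frac{1+nm}{1-\rho},\qquad1-\theta\asymp\frac mb.
\end{equation}
\item[(2)] In general, the lower bounds in \eqref{main} hold with $m_-$ in place of $m$, and the upper bounds hold with $m_+$. Moreover,
\[
n+\frac{1+n\bar d}{1-\rho}\lesssim E[V]\lesssim n+\frac{1+n\Lambda(\bar d)}{1-\rho},\qquad
\frac{d^*}b\lesssim1-\theta\lesssim\frac{\Lambda(d^*)}b.
\]
\end{description}
\end{theorem}

\begin{remark}
In case (1), the smallest $b\ge3$ that keeps the throughput loss below $\eta$ is of order $1+m/\eta$. Independent servers have $m\asymp1$, and fully synchronized servers have $m=0$.
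\end{remark}

\subsection{When all correlations are equal}

Let $d_{ij}=q$ for all $i\ne j$. An example is a private shock of rate $q$ for each server, together with a global shock of rate $1-q$. Then $m\asymp q$, and we can also identify the leading constant of the delay.

\begin{corollary}
Consider balanced laws in which all pairs have correlation $r$, and put $q=(1-r)/(1+r)$. If $nq\to\infty$ and $(1-\rho)/q\to0$, then
\[
E[V]\sim\frac{1-r}{1+r}\cdot\frac n{1-\rho}.
\]
\end{corollary}

\begin{proof}
Write $B_i$ as a common Brownian motion plus $\sqrt q$ times an independent standard one. The common part does not affect $G$. By \cite{Ba}, $G/\sqrt q$ is the mean of the largest eigenvalue of a standard $n\times n$ GUE matrix, which is asymptotic to $2\sqrt n$. So $\kappa\sim nq$ by Lemma~\ref{elem}(3). Now apply Theorem~\ref{t3}(1), in which $y\to\infty$ and $\rho\to1$.
\end{proof}

\subsection{When correlation decays with distance}

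Cut the line between each pair of neighbours independently, with probability $q\in(0,1]$. Let $\mu_S$ be the probability that $S$ is one of the resulting blocks. This law is balanced, and $d_{ij}=1-(1-q)^{|i-j|}\asymp\min(q|i-j|,1)$. Hence
\[
m\asymp q\log^{3/2}\big(1+\min(n,1/q)\big).
\]
For $n\ge1/q$, this line attains the bounds involving $\Lambda$ in Theorem~\ref{t4}(2). The line of the previous subsection attains the corresponding lower bounds.

Each pair of neighbouring servers has the same joint law in these two lines. Yet their throughput losses differ by a factor of order $\log^{3/2}(e/q)$. So no approximation that uses only the laws of neighbouring pairs can be accurate within a bounded factor.

\subsection{When the dependence is carried by the customer}

In heavy traffic, the same index describes the kind of dependence considered in \cite{MPB}.

\begin{corollary}
Consider $n$ first-come, first-served stations in series, with unlimited buffers and Poisson arrivals of rate $\rho$. Let the customers bring i.i.d.\ vectors of service times, independent of the arrivals, with unit means, unit variances and finite fourth moments. Suppose that the correlations are $r_{|i-j|}\ge0$, and that $1-r_{|i-j|}$ satisfies the triangle inequality. Then, with $m$ as in Theorem~\ref{t4},
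\[
\lim_{\rho\uparrow1}(1-\rho)E[V]\asymp1+nm.
\]
\end{corollary}

\begin{proof}
Number the customers backwards from a tagged customer 0. Denote their service times by $\sigma_{k,i}$ and their interarrival times by $a_k$. The usual recursion for departure times gives
\[
V=\sup_{0=k_n\le\dots\le k_0}\Big[\sum_{i=1}^n\sum_{k=k_i}^{k_{i-1}}\sigma_{k,i}-\sum_{k=1}^{k_0}a_k\Big].
\]
The bracket has mean $n-\varepsilon k_0/\rho$. Let $M_K$ be its largest absolute deviation from the mean over $k_0\le K$. For fixed $n$ and $\rho\ge1/2$, Doob's inequality gives $EM_K^4=O(K^2)$.

First restrict the supremum to $k_0\le2^j\varepsilon^{-2}$. By Donsker's theorem and the moment bound, $\varepsilon$ times its mean converges to the expression defining $\kappa$, with $d=1-r$ and $T(\tau)\le2^j$. Removing the restriction adds at most
\[
\varepsilon n+\sum_{i>j}E(\varepsilon M_{2^i\varepsilon^{-2}}-2^{i-1})^+=\varepsilon n+O(2^{-j}).
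\]
So the limit is $\kappa$, and Lemma~\ref{elem} and Theorem~\ref{t2} apply.
\end{proof}

For balanced MO vectors the triangle inequality is automatic, because $1-r_{ij}=2d_{ij}/(1+d_{ij})$ is a concave increasing function of $d_{ij}$.

\section{Concluding remarks}\label{s7}

For servers in series, Marshall--Olkin dependence can only help, in contrast with the behaviour computed in \cite{TZ} for two equal servers in parallel. When the marginal rates are equal, pairwise correlations determine the order of the mean delay and of the throughput loss. When these correlations depend only on distance, one explicit index governs both.

Some questions remain open. For correlations that are far from homogeneous, Theorem~\ref{t3} still applies, but our explicit estimates of $\kappa$ and $\gamma$ may leave a logarithmic gap. When the term $n$ dominates in \eqref{main}, we determine the order of the sojourn time, but not that of the waiting time alone. Finally, for unequal service rates, and for $b\le2$, we have proved only the comparisons of Section~\ref{s3}.

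\end{document}
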